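# Short Proofs of the Instability of Worst-Case Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piliouras, Gemp, Liu and Marris showed that the equilibria attaining the Price of Anarchy in canonical congestion games are strict saddles of the potential, attract a null set under regular gradient flows, and are unstable under every gradient-like dynamic. Their proof computes Hessians, eigenvalues and eigenvectors for two affine games, and then applies the Stable Manifold Theorem and Chetaev's theorem. We give a one-page proof that needs none of these and covers every tight affine game. The potential is a constant plus a quadratic form, and the inefficiency of the equilibrium forces this form to be negative in the direction of the optimum. A short supplement covers polynomial costs of any degree. We also give a short proof of the same authors' $2^p$ inefficiency theorem for multiplicative weights.

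## 1 Introduction

The Price of Anarchy (PoA) measures a game by its worst equilibrium. For affine congestion games it equals $5/2$. This value is attained by the double cycle of Christodoulou and Koutsoupias [2005] and by the network of Awerbuch et al. [2005]. The main result of Piliouras et al. [2026, Theorem 1] is that learning dynamics move away from the equilibria responsible for this bound.

Their proof examines the two games separately. We show that the instability follows from the size of the bound alone. Potential and social cost agree up to a factor of $2$, and $5/2>2$.

**Our Contributions.** We give two independent proofs.

**Instability from Inefficiency (Theorem 1):** For affine costs, one comparison of potentials supplies a descent direction, and Euler's identity shows that no nearby equilibrium can stop the descent. Two elementary differential inequalities then give the dynamical conclusions. Appendix A.1 contains the whole argument, which includes both games treated by Piliouras et al. Appendix A.2 is needed only for costs of higher degree.

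**An Energy for the Two-Cycle (Theorem 2):** We also reprove their theorem on exponential inefficiency [Piliouras et al., 2026, Theorem 12]. An explicit Lyapunov function replaces the theory of interval maps, and one power series replaces the case analysis on the exponent.

## 2 Background

### Game Theory

In a congestion game, each of $N$ players chooses a set $s_i$ of resources and pays $c_i(s)=\sum_{e\in s_i}c_e(x_e)$, where $x_e$ is the number of users of $e$. The social cost and the potential of Rosenthal [1973] are
$$C(s)=\sum_e x_ec_e(x_e),\qquad \Phi(s)=\sum_e\sum_{k=1}^{x_e}c_e(k).$$
Costs are polynomials of degree at most $d$ with non-negative coefficients, where $d\ge1$.

Fix $\lambda$ and $\mu<1$ such that all these games are $(\lambda,\mu)$-smooth [Roughgarden, 2015]. This means that $\sum_i c_i(s_i^*,s_{-i})\le\lambda C(s^*)+\mu C(s)$ for all profiles $s,s^*$. A pure Nash equilibrium $y$ and an optimum $y^*$ then satisfy
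$$C(y)\le\sum_i c_i(y_i^*,y_{-i})\le\lambda C(y^*)+\mu C(y).\tag{1}$$

**Definition 1 (Tight Game).** The game is *tight* at $(y,y^*)$ if $C(y^*)>0$ and both inequalities in (1) are equalities.

For $d=1$, tightness amounts to $C(y)=\frac52C(y^*)>0$, with $(\lambda,\mu)=(\frac53,\frac13)$. In particular, both canonical games are tight.

As in Piliouras et al. [2026], the state is $q\in[0,1]^N$, where player $i$ independently plays $y_i^*$ with probability $q_i$ and $y_i$ otherwise. The canonical games have no other strategies. Thus $y=\mathbf 0$ and $y^*=\mathbf 1$. The expected potential $\Phi(q)$ is a multilinear polynomial, defined on all of $\mathbb R^N$, and
$$\partial_i\Phi(q)=c_i(y_i^*,q_{-i})-c_i(y_i,q_{-i}).\tag{2}$$
Write $H=\nabla^2\Phi(\mathbf 0)$. The point $y$ is a *strict saddle* if $\nabla\Phi(\mathbf 0)=\mathbf 0$ and $H$ has a negative eigenvalue.

### Learning Dynamics

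**Definition 2 (Interior-Regular Gradient Flow).** This is a flow $\dot q=-M(q)\nabla\Phi(q)$, where the inverse metric $M$ is $C^1$ on a neighborhood of the cube and $M(\mathbf 0)$ is symmetric positive definite.

**Definition 3 (Gradient-Like Dynamic).** This is a dynamic $\dot q=V(q)$ on the cube, with $V$ continuous and $\nabla\Phi\cdot V\le0$, where the inequality is strict outside the equilibrium set
$$\mathcal E=\{q\in[0,1]^N:\ q_i(1-q_i)\,\partial_i\Phi(q)=0\text{ for all }i\}.$$

The set $\mathcal E$ consists of the rest points of the replicator dynamic, and it contains every Nash equilibrium. Definition 3 therefore covers the replicator dynamic, as well as all continuous dynamics that strictly decrease $\Phi$ outside the Nash set.

## 3 The Instability of Worst-Case Nash Equilibria

**Theorem 1 (Instability in Tight Games).** *Let a congestion game be tight at $(y,y^*)$.*

1. *The equilibrium $y$ is a strict saddle of $\Phi$.*
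2. *Under every interior-regular gradient flow, the basin of attraction of $y$ has Lebesgue measure zero.*
3. *Under every gradient-like dynamic, $y$ is unstable. More precisely, there is $\rho\in(0,1)$ such that every trajectory with $\Phi(q(0))<\Phi(y)$ leaves $[0,\rho]^N$ and stays bounded away from $y$. Interior starting points of this kind exist arbitrarily close to $y$. For affine costs, every $\rho\in(0,1)$ works.*

The proof (Appendix A) uses two facts about the game:
$$\nabla\Phi(\mathbf 0)=\mathbf 0\quad\text{and}\quad\mathbf 1^{\top}H\mathbf 1<0,\tag{3}$$
$$\Phi=\Phi(\mathbf 0)\ \text{ on }\ \mathcal E\cap[0,\rho]^N\ \text{ for some }\rho\in(0,1).\tag{4}$$
The single direction $\mathbf 1=y^*-y$ serves all three conclusions. It has negative curvature. Each line parallel to it contains at most one point whose gradient trajectory remains near $y$. It also points into the interior of the cube, so no eigenvector has to be located.

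**Remark 1 (The Three-Player Game).** In the double cycle with three players, cyclic symmetry and (3) force
$$\Phi(q)=\Phi(\mathbf 0)-\gamma\,(q_1q_2+q_2q_3+q_3q_1),\qquad\gamma>0.$$
So $y_i^*$ is strictly better than $y_i$ whenever $q_{-i}\ne\mathbf 0$, and $\Phi$ is maximal exactly on the three edges through $y$. No interior gradient-like trajectory can approach these edges. This recovers Theorem 2 of Piliouras et al. [2026].

**Remark 2 (The Equilibrium Set).** Those three edges lie in $\mathcal E$, so $y$ need not be an isolated rest point. Property (4) removes the need for isolation. One cannot replace $\mathcal E$ in Definition 3 by the zero set of an arbitrary $V$, as $V\equiv0$ shows. One can do so if $y$ is an isolated zero, and Part III of the proof then applies with $\rho$ small.

## 4 Phase Transitions in Non-Atomic Games: An Energy for the Two-Cycle

A population of mass $N$ uses two parallel links, each with latency $c(x)=x^p$. If a fraction $x$ takes the first link, the social cost is
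$$SC(x)=N^{p+1}\big[x^{p+1}+(1-x)^{p+1}\big].$$
Multiplicative weights with effective step size $a>0$ updates this fraction by
$$f_a(x)=\frac{x}{x+(1-x)\exp\big(a[x^p-(1-x)^p]\big)}.$$

**Theorem 2 (Exponential Inefficiency).** *Let $p\ge1$ be real and put $a_*=2^{p+1}/p$.*

1. *The equilibrium $1/2$ is locally asymptotically stable for $a<a_*$ and repelling for $a>a_*$.*
2. *For $a>a_*$ there is an attracting two-cycle $\{\sigma_a,1-\sigma_a\}$, with $0<\sigma_a<1/2$, that attracts all but countably many points of $(0,1)$. On their trajectories the time-averaged social cost tends to $SC(\sigma_a)>SC(1/2)=N^{p+1}2^{-p}$.*
3. *As $a\to\infty$, we have $\sigma_a\to0$ and $SC(\sigma_a)/SC(1/2)\to2^p$.*

The proof (Appendix B) passes to log-odds and swaps the two links after each step. The resulting map is gradient descent on a double-well function, which it decreases for every value of $a$.

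## 5 Related Work

### 5.1 Tight Instances and the Potential

Theorem 1 is due to Piliouras et al. [2026], who verify it for the two canonical affine games. In a remark they predict the same behavior for general cost functions. Appendix A.2 confirms this for polynomials with non-negative coefficients. We make no claim about other cost classes.

We keep their first step, that tightness makes every player indifferent. Hill et al. [2026] prove this indifference for broad classes of games with tolls. The comparison between $\Phi$ and $C$ is the standard tool for the Price of Stability [Anshelevich et al., 2008]. Piliouras et al. mention it but do not use it in their proof. Our contribution is to derive (3) and (4) from this comparison and homogeneity. The description of tight loads in Appendix A.2 follows the analysis of Aland et al. [2011] and Roughgarden [2015], and we reprove the part we need.

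### 5.2 Avoidance of Saddles

Kleinberg et al. [2009], Lee et al. [2019] and Bah et al. [2019] prove avoidance of unstable equilibria for replicator dynamics, first-order methods and Riemannian gradient flows, respectively. They rely on invariant manifold theorems. We borrow the usual last step of such proofs, which pulls a local null set back along the flow.

Our local estimate is a form of the classical cone condition from stable manifold theory [Shub, 1987]. Combined with Fubini's theorem, it makes the construction of a manifold unnecessary. The indefinite quadratic form in Part II and the compactness argument in Part III are devices of Lyapunov and Chetaev [Khalil, 2002].

### 5.3 Period-Two Behavior

Chotibut et al. [2018, Theorems 3.8 and 3.9] established the attracting two-cycle for $p=1$. The swap of the links and the countability argument in Appendix B are theirs. Both they and Piliouras et al. then invoke a convergence theorem for interval maps without points of period two.

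Energy functions that force period at most two are familiar from neural networks [Marcus and Westervelt, 1989], and Litman [2026] describes two-cycles of gradient descent variationally. Our count of fixed points is the one-sign-change case of Descartes' rule.

## 6 Conclusion

In a tight affine game, the worst equilibrium is a critical point of a quadratic potential, and it is too inefficient to minimize that potential. Its instability follows from these two facts, whatever the network or the number of players. It would be interesting to determine which non-polynomial cost classes also force (3).

## A Proofs of Claims in Section 3

### A.1 Proof of Theorem 1

Part I proves (3) and (4) for affine costs. Parts II and III use only these two properties.

**Part I: The Strict Saddle.** Each Nash inequality $c_i(y)\le c_i(y_i^*,y_{-i})$ is an equality, because their sum is one in (1). By (2), $\nabla\Phi(\mathbf 0)=\mathbf 0$. This holds in every degree.

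Now let $c_e(x)=a_ex+b_e$. Resource $e$ contributes $a_ex_e(x_e+1)/2+b_ex_e$ to $\Phi$ and $a_ex_e^2+b_ex_e$ to $C$. Hence $C/2\le\Phi\le C$ at pure profiles. Loads are affine in the players' independent binary choices, so $\Phi(q)$ has degree at most two. As its linear part vanishes,
$$\Phi(q)-\Phi(\mathbf 0)=\tfrac12\,q^{\top}Hq=\tfrac12\sum_i q_i\,\partial_i\Phi(q).\tag{5}$$
At $q=\mathbf 1$ this gives
$$\tfrac12\,\mathbf 1^{\top}H\mathbf 1=\Phi(y^*)-\Phi(y)\le C(y^*)-\tfrac12C(y)=-\tfrac14C(y^*)<0.$$
This proves (3), and with it statement 1. If $q\in\mathcal E$ and every $q_i<1$, then each term of the sum in (5) vanishes. This proves (4) for every $\rho\in(0,1)$.

**Part II: The Basin Is Null.** Put $V=-M\nabla\Phi$ and $M_0=M(\mathbf 0)$, and consider the symmetric matrix
$$B=-H-\kappa M_0^{-1}.$$
It is singular for only finitely many $\kappa$. By (3), we can therefore fix a small $\kappa>0$ for which $B$ is invertible and $\mathbf 1^{\top}B\mathbf 1>0$. Since $DV(\mathbf 0)=-M_0H=M_0B+\kappa I$, every $z\ne\mathbf 0$ satisfies
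$$z^{\top}B\,DV(\mathbf 0)\,z=(Bz)^{\top}M_0(Bz)+\kappa\,z^{\top}Bz>\kappa\,z^{\top}Bz.$$
By continuity of $DV$ and compactness of the unit sphere, there is a closed ball $U$ around $\mathbf 0$ such that
$$z^{\top}B\,DV(q)\,z\ge\kappa\,z^{\top}Bz\qquad(q\in U,\ z\in\mathbb R^N).$$

Let $K$ be the set of points whose forward trajectory stays in $U$. It is closed, by continuous dependence on initial conditions. Take two trajectories $q(t)$ and $q(t)+z(t)$ starting in $K$. Then $\dot z=\int_0^1DV(q+sz)\,z\,ds$, so
$$\frac{d}{dt}\,z^{\top}Bz\ge2\kappa\,z^{\top}Bz.$$
If $z(0)$ were a nonzero multiple of $\mathbf 1$, then $z^{\top}Bz$ would start positive and grow exponentially. This is impossible because $U$ is bounded. So each line parallel to $\mathbf 1$ meets $K$ at most once, and $K$ is null by Fubini's theorem.

A trajectory converging to $\mathbf 0$ lies in $K$ at some integer time $n$. The time-$n$ map is a $C^1$ diffeomorphism between open sets, so the preimage of $K$ under it is null. The basin lies in the union of these countably many preimages. This proves statement 2.

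**Part III: Escape.** Let $q(t)$ be a trajectory of a gradient-like dynamic with $\Phi(q(0))<\Phi(\mathbf 0)$. It remains in the closed set $\{\Phi\le\Phi(q(0))\}$, which excludes $\mathbf 0$. Let $Z$ be the intersection of this set with $[0,\rho]^N$.

The set $Z$ is compact, and it is disjoint from $\mathcal E$ by (4). Hence $\nabla\Phi\cdot V\le-\varepsilon$ on $Z$ for some $\varepsilon>0$. Since $\Phi$ is bounded on $Z$, the trajectory cannot stay there forever, and so it leaves $[0,\rho]^N$. Finally, (3) gives $\Phi(s\mathbf 1)<\Phi(\mathbf 0)$ for all small $s>0$. This proves statement 3. ∎

### A.2 Polynomial Costs of Higher Degree

It remains to prove $\mathbf 1^{\top}H\mathbf 1<0$ and (4) for general $d$. Split each resource into its nonzero monomials, and discard resources used in neither $y$ nor $y^*$. This changes no player's cost on the cube, and leaves $\Phi$ unchanged. Let $x_e$ and $x_e^*$ be the loads in $y$ and $y^*$.

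*Step 1: The Tight Loads.* Apply smoothness to a single resource of cost $x^d$, used by $m$ players in $s$ and by one other player in $s^*$, where every player has a free alternative. This gives
$$\psi(m):=(m+1)^d-\mu m^{d+1}\le\lambda\qquad(m=0,1,2,\dots).\tag{6}$$
Large $m$ shows that $\mu>0$, and $m=1$ shows that $\lambda>1$. Let $T$ be the set of $m$ with equality in (6), so that $0\notin T$. On $(0,\infty)$ the ratio $\psi'(m)/m^d$ is strictly decreasing, so $\psi$ strictly increases and then strictly decreases. Hence any two elements of $T$ differ by at most $1$.

Take integers $0\le j\le d$, $x\ge0$ and $w\ge1$, and put $m=\lfloor x/w\rfloor$. Then
$$w(x+1)^j\le w^{j+1}(m+1)^j\le w^{j+1}(\lambda+\mu m^{j+1})\le\lambda w^{j+1}+\mu x^{j+1}.$$
The middle inequality follows on dividing (6) by $(m+1)^{d-j}$. It is strict unless $j=d$ and $m\in T$. Equality throughout then also requires $x+1=w(m+1)$ and $x=wm$, that is, $w=1$ and $x=m$. For $w=0$ and $x>0$, the inequality between the two ends is strict.

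Summing over resources with $(x,w)=(x_e,x_e^*)$, and using tightness, we get
$$C(y)=\sum_i c_i(y_i^*,y_{-i})\le\sum_e x_e^*\,c_e(x_e+1)\le\lambda C(y^*)+\mu C(y)=C(y).$$
So every resource has degree $d$, with $x_e^*=1$ and $x_e\in T$. Its user in $y^*$ does not use it in $y$, since otherwise the first inequality would be strict. Put
$$\delta_e=c_e(x_e+1)-c_e(x_e)>0,\qquad g_e=x_ec_e(x_e)-c_e(x_e+1).$$
The same chain shows that $\sum_e g_e=0$. Also $g_e=(x_e-1)c_e(x_e)-\delta_e\ge-\delta_e$.

*Step 2: Negative Curvature.* By multilinearity, $H$ has zero diagonal, and its other entries are the mixed second differences of $\Phi$ at $\mathbf 0$. In passing from $y$ to $y^*$, resource $e$ loses $x_e$ players and gains one. An ordered pair of departing players contributes $c_e(x_e)-c_e(x_e-1)\le c_e(x_e)$ to $\mathbf 1^{\top}H\mathbf 1$. A departing player and the arriving player contribute $-\delta_e$ in each order. The total from $e$ is therefore at most
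$$x_e(x_e-1)c_e(x_e)-2x_e\delta_e=x_e(g_e-\delta_e).$$
With $k=\max_e x_e$, it follows that
$$\mathbf 1^{\top}H\mathbf 1\le\sum_e\big[(x_e-k)g_e-x_e\delta_e\big]\le\sum_e(k-2x_e)\,\delta_e<0.$$
The last step holds because $k-x_e\le1\le x_e$ for all $e$, and the terms with $x_e=k$ are negative.

*Step 3: Nearby Equilibria.* A real polynomial on $\mathbb R^n$ takes finitely many values on its set of critical points [Milnor, 1968, Corollary 2.8]. Each point of $\mathcal E$ is a critical point of $\Phi$ restricted to the affine hull of some face of the cube. Hence $\Phi(\mathcal E)$ is finite, and continuity of $\Phi$ gives (4) for small $\rho$. ∎

## B Proofs of Claims in Section 4

### B.1 Proof of Theorem 2

**Part I: Local Stability.** Write $x=(1+\tanh u)/2$ and $\theta=a/a_*$. The update becomes $u\mapsto u-h(u)$, where
$$h(u)=\tfrac a2\big[x^p-(1-x)^p\big].$$
The function $h$ is odd, bounded and analytic, with $h'>0$ and $h'(0)=2\theta$. The multiplier at $u=0$ is $1-2\theta$, which proves statement 1.

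From now on let $\theta>1$. Since $h$ is odd, the sequence $v_n=(-1)^nu_n$ is an orbit of $g(v)=h(v)-v$.

**Part II: The Fixed Points of $g$.** Put $r=\tanh v$ and $b_j=\binom{p-1}{j}$. The binomial series and the series for $\operatorname{artanh}r$ give
$$h(v)-2v=2\sum_{j=0,2,4,\dots}(\theta b_j-1)\,\frac{r^{j+1}}{j+1}.$$
The left side is negative for large $v$, so there is a first even index $J$ with $\theta b_J\le1$. Since $b_j\ge1$ for $j\le p-1$, we have $J>p-1$. For $j\ge J$,
$$b_{j+2}=\frac{(j+1-p)(j+2-p)}{(j+1)(j+2)}\,b_j,$$
and the fraction lies in $(0,1)$. So the coefficients are positive before $J$ and non-positive from $J$ on.

It follows that $(h(v)-2v)/r^{J+1}$ has strictly negative derivative in $r\in(0,1)$. It is positive near $0$ and negative near $1$. Thus $h(v)-2v$ has exactly one positive zero $v_a$, and $0<h'(v_a)<2$. The fixed points of $g$ are therefore $0$, which is repelling, and $\pm v_a$, which are attracting.

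**Part III: Global Convergence.** Define $L(v)=v^2-\int_0^vh(s)\,ds$. If $w=g(v)$, then $w+v=h(v)$, so
$$L(w)-L(v)=-\int_v^w\big(h(s)-h(v)\big)\,ds.$$
This is negative unless $w=v$. Also $L(v)\to\infty$ as $|v|\to\infty$. Hence every orbit is bounded and $L(v_n)$ converges.

Each limit point $v$ then satisfies $L(g(v))=L(v)$ and is a fixed point. It follows that $v_{n+1}-v_n\to0$. As there are only three fixed points, $v_n$ converges to one of them.

An orbit can converge to the repelling point $0$ only by landing on it. The non-constant analytic map $g$ has countable fibers, so this happens for only countably many starting points. All other trajectories of $f_a$ converge to the attracting two-cycle $\{\sigma_a,1-\sigma_a\}$, where $\sigma_a=(1-\tanh v_a)/2$.

**Part IV: The Cost.** Since $SC(x)=SC(1-x)$, the cost along these trajectories tends to $SC(\sigma_a)$, and so does its time average. Strict convexity gives $SC(\sigma_a)>SC(1/2)$. This proves statement 2.

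Finally, $h$ is proportional to $a$. For any fixed $v>0$ and all large $a$, we therefore have $h(v)>2v$, and hence $v_a>v$. So $\sigma_a\to0$, and $SC(\sigma_a)/SC(1/2)\to SC(0)/SC(1/2)=2^p$. ∎
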